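# Depth Is (Almost) Free in Generalisation Bounds for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Esser, Vankadara and Ghoshdastidar (2021) bounded the transductive Rademacher complexity of $K$-layer graph neural networks. Beyond the product of the layer norms, their bound carries a factor $2^K$, and it does not vanish as the number of labels grows. Even without a graph, the best known depth factor at the usual square-root rate is $\sqrt K$. For ReLU networks on any graph we reduce this factor to $\sqrt{\log K}$, at the optimal rate in the number of labels. Only layers that use the graph are counted. In particular, we determine the Rademacher complexity of Frobenius-norm bounded feedforward ReLU networks up to an absolute constant, and it has no depth factor at all. Under a planted model we obtain upper and lower bounds that agree up to logarithms. For residual networks on general directed graphs we show that $\sqrt{\log K}$ is optimal.

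## 1 Introduction

A norm-based generalisation bound for a deep network has two parts. One is a product of layer norms, which measures the scale of the output and cannot be avoided. The other is an explicit function of the depth $K$. This paper asks how large the second part must be for graph neural networks (GNNs) that predict the labels of $n$ nodes from $m$ labelled ones.

**Learning-theoretic analysis of GNNs.** El-Yaniv and Pechyony (2009) introduced the transductive Rademacher complexity (TRC). Esser et al. (2021) bounded it for deep GNNs in terms of the interaction between graph and features, and the recent survey of Ayday et al. (2026) still presents this bound for node classification. Lv (2021) gives sharp bounds for one hidden layer. The spectrum of the diffusion operator enters the graph-level PAC-Bayes bounds of Ju et al. (2023) and the transductive bounds of Martirosyan et al. (2026). The latter constrain only the spectral norms of the weights. For non-linear networks with features of constant size, their bound does not tend to zero with the sample size.

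**Depth in norm-based bounds.** The sharpest results on depth concern feedforward networks, where the diffusion is the identity. Golowich et al. (2018) reduced the factor $2^K$ of Neyshabur et al. (2015) to $\sqrt K$ by peeling off layers inside an exponential moment. They could remove it only at the slower rate $m^{-1/4}$. The square root persists for path norms (Barron and Klusowski, 2019; Gonon et al., 2023) and for the deep variation spaces of Nakhleh and Nowak (2026), who remove it for one-dimensional inputs.

Closest to our work is Sellke (2023). He replaces $K$ by a sum of products of ratios between operator and Frobenius norm bounds. This sum is often bounded, but it equals $K$ when only Frobenius norms are constrained. Shamir (2026) studies a different trade-off, avoiding the product of Frobenius norms at rate $m^{-1/4}$. To our knowledge, the worst-case factor $\sqrt K$ at rate $m^{-1/2}$ had not been improved.

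**Contributions and paper structure.**

1) In Section 2.2 we extend the $\sqrt K$ bound to transductive learning on any graph. This serves as a baseline for all Lipschitz activations.

2) Section 2.3 contains the main result. For ReLU networks in which $J$ of the $K$ layers use the graph, the depth factor is $\sqrt{\ln(2J)}$. For feedforward networks it is a constant.

3) In Section 3 we bound the expected TRC from both sides under a planted model.

4) In Section 4 we find the worst-case order of the TRC for residual GNNs.

Section 5 lists what remains open. The proofs are in the appendix.

## 2 Framework and Generalisation Error Bounds for GNNs

### 2.1 Transductive Setting

Let $X\in\mathbb R^{n\times d}$ hold the node features, let $1\le m<n$, and put
$$Q=\frac1m+\frac1{n-m},\qquad p_0=\frac{m(n-m)}{n^2}=\frac1{nQ}.$$

**Definition 1 (TRC; El-Yaniv and Pechyony, 2009).** Let $\sigma_1,\dots,\sigma_n$ be independent, equal to $+1$ and $-1$ with probability $p_0$ each, and $0$ otherwise. For $V\subseteq\mathbb R^n$,
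$$\mathfrak R_{m,n}(V)=Q\,\mathbb E\sup_{f\in V}\langle\sigma,f\rangle .$$

**Formal setup of GNNs.** Fix a diffusion operator $S\in\mathbb R^{n\times n}$. With adjacency matrix $A$ and degree matrix $D$, the usual choices are $S_{\rm loop}=A+\mathbb I$ and $S_{\rm nor}=(D+\mathbb I)^{-1/2}(A+\mathbb I)(D+\mathbb I)^{-1/2}$. A network computes
$$H_0=X,\qquad H_k=\phi\big(\mathbf 1b_k^\top+S_kH_{k-1}W_k\big),\quad k=1,\dots,K,\tag{1}$$
where $H_K$ has one column. The architecture fixes $J$ *graph layers*, including the first, in which $S_k=S$. In the other layers $S_k=\mathbb I$. The model of Esser et al. has $J=K$.

Let $\mathcal H\subseteq\mathbb R^n$ be the set of outputs $H_K$, over all hidden widths, when $\|b_k\|_\infty\le\beta$ and every column of every $W_k$ has $\ell_1$ norm at most $\omega$.

Let $\rho$ be the spectral norm of the entrywise absolute value $|S|$. Put $\rho_k=\rho$ for graph layers and $\rho_k=1$ otherwise, and let $\lambda_k=\prod_{i=k+1}^K\omega\rho_i$. Writing $\|\cdot\|_{2\to\infty}$ for the largest Euclidean norm of a column, define
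$$\Xi=\min\Big\{\sqrt{Q/2}\,\|SX\|_{2\to\infty},\ \Big(\frac1n\sum_i\max_l\,(SX)_{il}^2\Big)^{1/2}\Big\},\qquad M_X=\omega\lambda_1\Xi,\qquad M_b=\beta\sum_{k=1}^K\lambda_k .$$
The last two quantities measure the scale that features and biases contribute to the output. For $J=K$ they are $M_X=\omega^K\rho^{K-1}\Xi$ and $M_b=\beta\sum_{k=0}^{K-1}(\omega\rho)^k$.

### 2.2 Generalisation Error Bound for Lipschitz Activations

The method of Golowich et al. (2018) extends to graphs once the random support of $\sigma$ is transported backwards through the layers.

**Proposition 1 (TRC for Lipschitz activations).** *If $\phi$ is $1$-Lipschitz and $\phi(0)=0$, then for every $S$,*
$$\mathfrak R_{m,n}(\mathcal H)\le\sqrt{2\pi Q\ln(2^Kd)}\;(M_X+M_b).$$

A different Lipschitz constant can be absorbed into $\omega$ and $\beta$.

### 2.3 Generalisation Error Bound for ReLU Activations

Let the labelled set be a uniformly random set of $m$ nodes. Let the loss take values in $[0,1]$ and be $L$-Lipschitz in the prediction. We write $\widehat{\mathcal L}_m$ and $\mathcal L_u$ for the average loss on labelled and unlabelled nodes.

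**Theorem 1 (Generalisation error bound for ReLU GNNs).** *Let $S$ have non-negative entries, and let $\phi(x)=\max\{x,\alpha x\}$ with $0\le\alpha\le1$. Then*
$$\mathfrak R_{m,n}(\mathcal H)\le15\sqrt Q\,\Big(M_X\sqrt{\ln(2dJ)}+M_b\sqrt{\ln(2J)}\Big).\tag{2}$$
*Moreover, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$\mathcal L_u(h)-\widehat{\mathcal L}_m(h)\le L\,\mathfrak R_{m,n}(\mathcal H)+5.05\,Q\sqrt{\min\{m,n-m\}}+\sqrt{2Q\ln(1/\delta)}.\tag{3}$$

**Comparison with the earlier bound.** For a $1$-Lipschitz activation, Theorem 1 of Esser et al. (2021) states the bound
$$2\beta nQ\sum_{k=0}^{K-1}(2\omega\|S\|_\infty)^k+\omega\sqrt{2/d}\,(2\omega\|S\|_\infty)^K\|SX\|_{2\to\infty}\sqrt{\log n},$$
where $\|S\|_\infty$ is the largest absolute row sum. Its first term is never below $8\beta$, whereas both terms of (2) decay like $\min\{m,n-m\}^{-1/2}$. The growth per layer falls from $2\omega\|S\|_\infty$ to $\omega\rho$. For symmetric $S$ we have $\rho\le\|S\|_\infty$, and for $S_{\rm nor}$ we have $\rho=1$ on every graph. For example, take $S_{\rm nor}$, $\omega=1$, $\beta=0$, $m\le n/2$ and bounded entries of $SX$. Then (2) is $O(\sqrt{\ln(2dK)/m})$, while Proposition 1 gives $O(\sqrt{(K+\ln d)/m})$.

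Two details of the earlier statement need care. Its factor $d^{-1/2}$ cannot hold in general, since appending zero columns to $X$ leaves the class unchanged. It is also phrased with row sums of $W_k$, while its proof uses column sums, as we do. Appendix C.3 covers the other reading.

**Sharpness.** For ReLU and $S_{\rm nor}$ on any regular graph, Appendix D gives
$$\mathfrak R_{m,n}(\mathcal H)\ge\sqrt{Q/8}\,\max\Big\{M_b,\ \frac{\omega^K}{2n}\max_l\|(SX)_{\cdot l}\|_1\Big\}.\tag{4}$$
Hence neither the rate $\sqrt Q$ nor the powers of $\omega$ can be improved.

**Networks without a graph.** Layers with $S_k=\mathbb I$ do not enter the logarithms in (2). The same argument settles the depth dependence for the class studied by Golowich et al. (2018).

**Corollary 1 (Feedforward networks).** *Let $X\in\mathbb R^{m\times d}$, $K\ge2$, and let $\phi$ be the ReLU. Let $\mathcal F\subseteq\mathbb R^m$ consist of the outputs $\phi(\cdots\phi(XW_1)\cdots W_{K-1})W_K$, over all widths, with $\|W_k\|_F\le\omega_k$. For independent uniform signs $\varepsilon_i$,*
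$$\frac14\cdot\frac{\|X\|_F}{m}\prod_{k=1}^K\omega_k\ \le\ \frac1m\,\mathbb E\sup_{f\in\mathcal F}\langle\varepsilon,f\rangle\ \le\ 8\cdot\frac{\|X\|_F}{m}\prod_{k=1}^K\omega_k .$$

**Idea of the proof.** Like Golowich et al. and Sellke, we combine contraction inside an exponential moment with concentration. In the usual argument the moment $Y$ doubles at each layer, because a neuron can be used with either sign. However, subtracting a non-negative neuron can only decrease the next output. This allows a normalisation in which the negative sign contributes $Y^2$ in place of $Y$. The recursion $Y\mapsto Y+Y^2$ stays bounded for $J$ steps from a starting value that is only polynomially small in $J$.

A second argument handles the layers between two diffusions. It cuts every update into equal small steps, after which the number of layers no longer matters.

## 3 TRC under Planted Models

We use the model of Esser et al. (2021). Fix $y,z\in\{\pm1\}^n$ with $\sum_iy_i=0$, and let $\Gamma=|y^\top z|$. The features are $X=z\mu^\top+E$, where $E$ has independent $\mathcal N(0,\varsigma^2)$ entries. Independently, each edge $\{i,j\}$ is present with probability $p$ if $y_i=y_j$, and with probability $q\le p$ otherwise. Put
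$$\Delta=1-p+\frac{n(p+q)}2,\qquad\gamma=\frac{(p-q)\Gamma}{2\Delta},\qquad\Theta=\gamma\|\mu\|_\infty+\frac{\|\mu\|_\infty+\varsigma}{\sqrt\Delta}.$$
Here $\Delta\ge1$ is the expected degree including the self loop, and $\gamma\in[0,1]$ measures alignment.

**Theorem 2 (Expected TRC under the planted model).** *Let $S=S_{\rm nor}$, $J=K$, and let $\phi$ be the ReLU. Put $M=\omega^K\Theta+\beta\sum_{k=0}^{K-1}\omega^k$. For all $0\le q\le p\le1$,*
$$\mathbb E\,\mathfrak R_{m,n}(\mathcal H)\le60\sqrt{\ln(3d)\ln(2dK)}\;\sqrt Q\,M .$$
*If also $\|\mu\|_\infty\le\varsigma$ and $\Delta\ge144^2$, then $\mathbb E\,\mathfrak R_{m,n}(\mathcal H)\ge\sqrt Q\,M/110$.*

**Influence of the graph information.** The corresponding bound of Esser et al. requires $p,q\gg(\ln n)^2/n$. It contains $(p/q)^{K/2}$ and a term proportional to $\Gamma^2$, which can be as large as $n^2$. In Theorem 2 the upper bound holds at every density, alignment enters linearly through $\gamma$, and the graph divides the feature noise by $\sqrt\Delta$.

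**Oversmoothing.** The constant in the lower bound does not depend on $K$. Repeated diffusion therefore does not drive the complexity to zero. The first ReLU creates a component along the leading eigenvector of $S$, and later diffusions preserve it.

## 4 Depth and Residual Connections

We now give every layer access to the features:
$$H_k=\mathrm{ReLU}\big(\mathbf 1b_k^\top+SH_{k-1}W_k+XW_k'\big).$$
Let $\mathcal H_{\rm res}$ be the set of outputs when the incoming parameters of each neuron, taken from $W_k$, $W'_k$ and $b_k$ together, have $\ell_1$ norm at most $1$. When $\omega+\beta\le1$, this includes the residual ReLU layers of Esser et al. for every value of their interpolation parameter.

**Theorem 3 (TRC for residual GNNs).** *Suppose $|X_{il}|\le1$, $S\ge0$ entrywise, and $Sh\le h$ for a positive vector $h$. Let $\chi=\max_ih_i/\min_ih_i$. Then*
$$\mathfrak R_{m,n}(\mathcal H_{\rm res})\le15\,\chi\sqrt{Q\ln(2dK)}.$$
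*Conversely, for all $d$ and $K$ there is an instance on a directed graph, with $\chi=1$, for which $\mathfrak R_{m,n}(\mathcal H_{\rm res})\ge c\sqrt{Q\ln(2dK)}$. Here $c>0$ is an absolute constant.*

Mean aggregation has $\chi=1$. For $S_{\rm nor}$ one can take $\chi=\sqrt{(d_{\max}+1)/(d_{\min}+1)}$. This degree ratio is paid once, whereas the earlier residual bound raises it to the power $K$.

## 5 Conclusion

Once the scale of the output is accounted for, feedforward ReLU layers add only a constant factor to the Rademacher complexity, and $J$ graph layers add at most a factor of order $\sqrt{\ln(2J)}$. This factor is necessary with residual connections on directed graphs. We do not know whether it is necessary for the plain architecture (1), or on undirected graphs. We also leave open whether $\sqrt K$ in Proposition 1 can be improved for every Lipschitz activation.

# Appendix

- A: Notation and standard results
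- B: Proof of Proposition 1
- C: Proof of Theorem 1 and Corollary 1
- D: Proof of Theorem 2
- E: Proof of Theorem 3

## A Notation and Standard Results

Inequalities between vectors and the positive part $f_+$ are entrywise. A set $V$ is symmetric if $V=-V$. Given weight vectors $\nu_j\in[0,\infty)^n$, we write
$$\|f\|_{(j)}^2=\sum_i\nu_j(i)f_i^2,\qquad g_j\sim\mathcal N(0,\operatorname{diag}\nu_j),\qquad\mathcal G_j(V)=\mathbb E\sup_{f\in V}\langle g_j,f\rangle .$$

**(F1) Contraction** (Ledoux and Talagrand, 1991, inequality (4.20)). Let $\xi_i$ be independent symmetric variables, let $\psi_i$ be $1$-Lipschitz with $\psi_i(0)=0$, and let $\Psi$ be convex and increasing. For bounded $V$,
$$\mathbb E\Psi\Big(\sup_{f\in V}\sum_i\xi_i\psi_i(f_i)\Big)\le\mathbb E\Psi\Big(\sup_{f\in V}\sum_i\xi_if_i\Big).$$
This follows from the case of uniform signs by conditioning on the $|\xi_i|$.

**(F2) Gaussian concentration and maxima** (Boucheron et al., 2013, Theorem 5.5 and Section 2.5). A $1$-Lipschitz function $R$ of a standard Gaussian vector satisfies $\mathbb Ee^{\theta R}\le e^{\theta\mathbb ER+\theta^2/2}$. The expected maximum of $k$ centred Gaussians of variance at most $1$ is at most $\sqrt{2\ln k}$.

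**(F3) Linear maps.** Suppose $\|Tf\|_{(j)}\le\|f\|_{(j-1)}$ for all $f$. Then $g_{j-1}$ has the law of $T^\top g_j$ plus an independent centred Gaussian vector. By Jensen's inequality, $\mathbb E\Psi(T^\top g_j)\le\mathbb E\Psi(g_{j-1})$ for convex $\Psi$.

**(F4) Moments.** Hölder's inequality gives $\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}/(\mathbb E\xi^4)^{1/2}$.

**(F5) Transductive deviation** (El-Yaniv and Pechyony, 2009, Theorem 1, with constants rounded up). Let $V\subseteq[0,1]^n$. With probability at least $1-\delta$ over the labelled set, the unlabelled average of every $f\in V$ exceeds its labelled average by at most
$$\mathfrak R_{m,n}(V)+5.05\,Q\sqrt{\min\{m,n-m\}}+\sqrt{2Q\ln(1/\delta)}.$$

## B Proof of Proposition 1: TRC for Lipschitz Activations

### B.1 Transporting the support through the graph

The following lemma is a form of the Schur test.

**Lemma 1.** *For every $\rho'>\rho$ there is a non-negative matrix $\Pi$, with column sums at most $1$, such that $(Sf)_i^2\le\rho'^2\sum_l\Pi_{il}f_l^2$ for all $f$ and $i$.*

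*Proof.* Let $\widetilde S=\begin{pmatrix}0&|S|^\top\\|S|&0\end{pmatrix}$ and $\binom uv=\sum_{k\ge0}(\widetilde S/\rho')^k\mathbf 1$. Then $u,v>0$, $|S|u\le\rho'v$ and $|S|^\top v\le\rho'u$. The matrix $\Pi_{il}=v_i|S_{il}|/(\rho'u_l)$ thus has column sums at most $1$. By Cauchy–Schwarz,
$$(Sf)_i^2\le(|S|u)_i\sum_l|S_{il}|f_l^2/u_l\le\rho'^2\sum_l\Pi_{il}f_l^2.\qquad\square$$

Our bounds are continuous in $\rho$. We therefore prove them with $\rho'$, which we again call $\rho$, and pass to the limit.

Condition on the support $I$ of $\sigma$, and set
$$\nu_J=\mathbf 1_I,\qquad\nu_{j-1}=\Pi^\top\nu_j,\qquad T=S/\rho .$$
Lemma 1 gives $\|Tf\|_{(j)}\le\|f\|_{(j-1)}$. Since $\Pi^\top\mathbf 1\le\mathbf 1$, we also have $\nu_j\le\mathbf 1$ and $\mathbb E_I\nu_j\le2p_0\mathbf 1$. Let $r=\max_l\|(SX)_{\cdot l}\|_{(1)}$ and $s_j=\|\mathbf 1\|_{(j)}$. As $2p_0n=2/Q$, Jensen's inequality yields
$$\mathbb E_Ir\le\sqrt{2/Q}\;\Xi,\qquad\mathbb E_Is_j\le\sqrt{2/Q}.\tag{5}$$
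If $r$ or $s_j$ vanishes, we replace it below by an arbitrarily small positive number.

A standard Gaussian is a uniform sign times an independent magnitude of mean $\sqrt{2/\pi}$. Jensen's inequality therefore gives
$$\mathfrak R_{m,n}(V)\le\sqrt{\pi/2}\;Q\,\mathbb E_I\,\mathcal G_J(V).\tag{6}$$

Let $j(k)$ be the number of graph layers among the first $k$. For $\eta\ge1$ define
$$t_1=\eta\omega r+\beta s_1,\qquad t_k=\omega\rho_kt_{k-1}+\beta s_{j(k)}.$$
By (5),
$$\sqrt{\pi/2}\;Q\,\mathbb E_It_K\le\sqrt{\pi Q}\,(\eta M_X+M_b).\tag{7}$$

### B.2 Peeling

This step follows Golowich et al. (2018). Take $\eta=1$. Let $V_k$ be the set of possible pre-activation columns in layer $k$, and for $\theta>0$ put
$$Z_k=\mathbb E\exp\Big(\frac\theta{t_k}\sup_{f\in V_k}\langle g_{j(k)},f\rangle\Big).$$
Convexity of the exponential gives $Z_1\le2de^{\theta^2/2}$. For $k\ge2$,
$$\sup_{f\in V_k}\langle g,f\rangle\le\omega\rho_k\sup_{f\in V_{k-1}}\big|\langle g,\rho_k^{-1}S_k\phi(f)\rangle\big|+\beta|\langle g,\mathbf 1\rangle|.$$
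Apply convexity, (F3), the inequality $e^{|x|}\le e^x+e^{-x}$, and (F1). This gives $Z_k\le\max\{2Z_{k-1},2e^{\theta^2/2}\}$, so $Z_K\le2^Kde^{\theta^2/2}$.

Now use (F1) for the last activation, apply Jensen's inequality, and take $\theta=\sqrt{2\ln(2^Kd)}$. We obtain $\mathcal G_J(\mathcal H)\le t_K\sqrt{2\ln(2^Kd)}$. Inequalities (6) and (7) complete the proof. $\square$

## C Proof of Theorem 1: Generalisation Error Bound for ReLU GNNs

The theorem rests on the following statement about convex sets.

**Proposition 2 (Gaussian width of the ReLU closure).** *Let $\nu_1,\dots,\nu_J\in[0,\infty)^n$. Let $T$ be a non-negative matrix with $\|Tf\|_{(j)}\le\|f\|_{(j-1)}$ for all $f$ and $2\le j\le J$. Let $U_1,\dots,U_J$ be non-empty symmetric sets with $\sup_{u\in U_j}\|u\|_{(j)}\le1$ and $\mathcal G_j(U_j)\le w$.*

*Put $B_0=\emptyset$. Let $B_j$ be the smallest convex symmetric set that contains $U_j\cup TB_{j-1}$ and is closed under $f\mapsto f_+$. Then*
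$$\mathcal G_J(B_J)\le w+6\sqrt{\ln(2J)}.$$

### C.1 A calculus for priced vectors

Fix
$$\theta=\sqrt{\tfrac65\ln(2J)},\qquad\tau=w+5\theta .$$
A *priced vector* is a pair $(f,c)\in\mathbb R^n\times[1,\infty)$. Convex combinations act on both entries. We define three further operations:
$$(f,c)_+=(f_+,c),\qquad T(f,c)=(Tf,c),\qquad N(f,c)=(-2f,2c).$$
Rescaling along paths is reminiscent of the weighted path norm of E et al. (2019). Here only sign changes are rescaled, and the rescaling does not appear in the final bound.

For a set $\mathcal A$ of priced vectors whose vectors are bounded in $\|\cdot\|_{(j)}$, put
$$R_{\mathcal A}(g)=\sup_{(f,c)\in\mathcal A}\big(\langle g,f\rangle-\tau c\big),\qquad Y_j(\mathcal A)=e^{2\theta^2}\,\mathbb E\,e^{\theta R_{\mathcal A}(g_j)},\qquad Y_j(\emptyset)=0.$$
We drop the index $j$ when it is fixed. The functional $Y$ is monotone, unchanged by taking convex hulls, and subadditive over unions. By monotone convergence it is continuous along increasing unions.

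**Lemma 2 (Basic operations).**

*(a) $Y((1-t)\mathcal A+t\mathcal A')\le(1-t)Y(\mathcal A)+tY(\mathcal A')$ for $t\in[0,1]$.*

*(b) $Y_j(T\mathcal A)\le Y_{j-1}(\mathcal A)$.*

*(c) $Y(\mathcal A_+)\le Y(\mathcal A)$.*

*(d) If $\|f\|_{(j)}\le1$ for all $(f,c)\in\mathcal A$, then $Y_j(N\mathcal A)\le Y_j(\mathcal A)^2$.*

*Proof.* Part (a) follows from $R_{(1-t)\mathcal A+t\mathcal A'}=(1-t)R_{\mathcal A}+tR_{\mathcal A'}$ and convexity. Part (b) is (F3).

Part (c) is contraction with an offset, which we verify directly. Replace $f_i$ by $(f_i)_+$ one coordinate at a time, and condition on everything except the sign of the $i$th coordinate $g(i)$. Index the elements of $\mathcal A$ by $t$. Let $x_t=\theta|g(i)|f_i$, and let $a_t>0$ be the exponential of the remaining terms. With $Z_\pm=\sup_ta_te^{\pm x_t}$, it suffices to show that
$$a_te^{(x_t)_+}+a_se^{-(x_s)_+}\le Z_++Z_-\qquad\text{for all }s,t.$$
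If $x_t\ge0$, the first term is at most $Z_+$, and the second is at most $a_se^{-x_s}\le Z_-$. If $x_t<0$, the terms are at most $a_t$ and $a_s$. Each of these is at most $\sqrt{Z_+Z_-}\le(Z_++Z_-)/2$.

For (d), note that $R_{N\mathcal A}(g)=2R_{\mathcal A}(-g)$. The variable $R=R_{\mathcal A}(g_j)$ is a $1$-Lipschitz function of a standard Gaussian vector. By symmetry, (F2) and Jensen's inequality,
$$Y_j(N\mathcal A)=e^{2\theta^2}\mathbb Ee^{2\theta R}\le e^{4\theta^2}e^{2\theta\mathbb ER}\le Y_j(\mathcal A)^2.\qquad\square$$

For priced vectors $x,v$ and $t\in[0,1]$, write
$$\Lambda_{v,t}(x)=\big((1-t)x+tv\big)_+ .$$
Let $\mathcal C(\mathcal A)$ be the smallest convex set that contains $(\operatorname{conv}\mathcal A)_+$ and is closed under $\Lambda_{v,t}$ for all $v\in\operatorname{conv}\mathcal A$ and $t\in[0,1]$. This set describes networks of arbitrary depth with non-negative hidden weights and inputs from $\mathcal A$ at every layer, as in the input convex architecture of Amos et al. (2017).

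**Lemma 3 (Non-negative weights cost nothing).** $Y(\mathcal C(\mathcal A))\le Y(\mathcal A)$.

*Proof.* We may assume that $\mathcal A$ is convex. If the vector of $x$ is non-negative, then
$$\Lambda_{v,s}\big(\Lambda_{v,t}(x)\big)=\Lambda_{v,\,1-(1-s)(1-t)}(x).\tag{8}$$
Indeed, nothing is clipped in the price, or in a coordinate with $v_i\ge0$. If $v_i<0$, then $((1-s)u_++sv_i)_+=((1-s)u+sv_i)_+$ for every real $u$.

Fix $\epsilon\in(0,1)$ and define
$$\mathcal D_0=\operatorname{conv}(\mathcal A_+),\qquad\mathcal D_{k+1}=\operatorname{conv}\Big(\big((1-\epsilon)\mathcal D_k+\epsilon\mathcal A\big)_+\Big).$$
By Lemma 2(a), (c) and induction, $Y(\mathcal D_k)\le Y(\mathcal A)$ for every $k$. Since $\Lambda_{v,\epsilon}(v_+)=v_+$, we have $\mathcal D_0\subseteq\mathcal D_1$, and hence $\mathcal D_k\subseteq\mathcal D_{k+1}$ for all $k$.

The union $\mathcal D^\epsilon=\bigcup_k\mathcal D_k$ is therefore convex and satisfies $Y(\mathcal D^\epsilon)\le Y(\mathcal A)$. It is closed under $\Lambda_{v,\epsilon}$ for $v\in\mathcal A$. By (8), it is closed under $\Lambda_{v,t}$ whenever $t=1-(1-\epsilon)^k$ for an integer $k\ge0$. Every $t\in[0,1]$ lies within $\epsilon$ of such a value.

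Let $\mathcal D$ be the set of limits of convergent sequences $(x_i)_{i\ge2}$ with $x_i\in\mathcal D^{1/i}$. It is convex and contains $\mathcal A_+$. Because $\Lambda_{v,t}(x)$ is continuous in $(t,x)$, it is closed under every $\Lambda_{v,t}$ with $v\in\mathcal A$. Thus $\mathcal C(\mathcal A)\subseteq\mathcal D$. Finally, $R_{\mathcal D}\le\liminf_iR_{\mathcal D^{1/i}}$ pointwise, so Fatou's lemma gives $Y(\mathcal D)\le Y(\mathcal A)$. $\square$

### C.2 Proof of Proposition 2

**Construction.** Start from $\mathcal U_0=\mathcal P_0=\emptyset$. For $j=1,\dots,J$ define
$$\mathcal U_j=(U_j\times\{1\})\cup T\mathcal U_{j-1},\qquad\mathcal A_j=\mathcal U_j\cup T\mathcal P_{j-1}\cup NT\mathcal P_{j-1},$$
$$\mathcal P_j^0=\emptyset,\qquad\mathcal P_j^{i+1}=\mathcal C\big(\mathcal A_j\cup N\mathcal P_j^i\big),\qquad\mathcal P_j=\bigcup_{i\ge0}\mathcal P_j^i .$$
The sets $\mathcal P_j^i$ increase with $i$, because $\mathcal C$ is monotone.

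**Bound on the radius.** We claim that every vector in $\mathcal P_j^i$ is non-negative and has $\|f\|_{(j)}\le1$. We use induction on $j$, and for fixed $j$ on $i$.

The vectors in $\mathcal U_j\cup T\mathcal P_{j-1}$ have norm at most $1$. Those in $NT\mathcal P_{j-1}\cup N\mathcal P_j^i$ are non-positive, by the induction hypothesis and $T\ge0$. So all these vectors satisfy $\|f_+\|_{(j)}\le1$. This property is preserved by convex combinations and positive parts, and therefore holds on $\mathcal P_j^{i+1}$. All vectors in that set are non-negative, which proves the claim. In particular, the factor $2$ in $N$ never increases the radius of $\mathcal P_j$.

**Bound on the exponential moment.** By (F2),
$$Y_j(U_j\times\{1\})\le\exp\big(2\theta^2+\theta(w-\tau)+\theta^2/2\big)=e^{-5\theta^2/2}=(2J)^{-3}.$$
Lemma 2(b) then gives $Y_j(\mathcal U_j)\le a$ for all $j\le J$, where $a=1/(8J^2)$. The radius bound allows us to use Lemma 2(d). Together with Lemma 3 and Lemma 2(b), it gives
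$$Y_j(\mathcal P_j^{i+1})\le a+Y_{j-1}(\mathcal P_{j-1})+Y_{j-1}(\mathcal P_{j-1})^2+Y_j(\mathcal P_j^i)^2,$$
where the terms involving $\mathcal P_0$ are zero.

Suppose $Y_{j-1}(\mathcal P_{j-1})\le2(j-1)a$ and $Y_j(\mathcal P_j^i)\le2ja$. Then the right side is at most
$$a+2(j-1)a+2(2Ja)^2=2ja.$$
By induction and monotone convergence, $Y_j(\mathcal P_j)\le2ja\le1/4$. Hence the sets $\mathcal E_j=\mathcal U_j\cup\mathcal P_j\cup N\mathcal P_j$ satisfy
$$Y_J(\mathcal E_J)\le\tfrac18+\tfrac14+\tfrac1{16}<1.\tag{9}$$

**Removing the prices.** For a set of priced vectors put
$$[\mathcal A]=\{\kappa f:(f,c)\in\mathcal A,\ 0\le\kappa\le1/c\}.$$
Then $[N\mathcal A]=-[\mathcal A]$, $[T\mathcal A]=T[\mathcal A]$ and $[\mathcal A_+]=[\mathcal A]_+$.

We also have $\operatorname{conv}[\mathcal A]\subseteq[\operatorname{conv}\mathcal A]$. To see this, take a convex combination $\sum_i\pi_i\kappa_if_i$ and let $\kappa=\sum_i\pi_i\kappa_i$, which we may assume positive. The combination equals $\kappa f$, where $(f,c)=\sum_i(\pi_i\kappa_i/\kappa)(f_i,c_i)$, and $\kappa c=\sum_i\pi_i\kappa_ic_i\le1$.

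We now show that $B_j\subseteq B_j':=\operatorname{conv}[\mathcal E_j]$, by checking the defining properties of $B_j$.

- The set $B_j'$ is convex and contains $U_j$. It is symmetric, because $[\mathcal U_j]$ is symmetric and $[N\mathcal P_j]=-[\mathcal P_j]$.
- We have $T\mathcal P_{j-1}=(T\mathcal P_{j-1})_+\subseteq\mathcal P_j$ and $TN=NT$. Thus $T\mathcal E_{j-1}\subseteq\mathcal E_j$, and so $TB_{j-1}'\subseteq B_j'$.
- Each point of $\operatorname{conv}\mathcal E_j$ can be written, for some $i$, as $(1-t)x+tv$ with $x\in\mathcal P_j^{i+1}$ and $v\in\operatorname{conv}(\mathcal U_j\cup N\mathcal P_j^i)$. Its positive part lies in $\mathcal P_j^{i+1}$. Hence $(B_j')_+\subseteq[(\operatorname{conv}\mathcal E_j)_+]\subseteq[\mathcal P_j]\subseteq B_j'$.

**Conclusion.** Let $(f,c)\in\mathcal E_J$ and $0\le\kappa\le1/c\le1$. Then
$$\langle g,\kappa f\rangle=\kappa\big(\langle g,f\rangle-\tau c\big)+\tau\kappa c\le\big(R_{\mathcal E_J}(g)\big)_++\tau .$$
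The same bound holds on the convex hull $B_J'$. Using $x_+\le e^{\theta x}/(e\theta)$, inequality (9) and $\theta>0.9$, we get
$$\mathcal G_J(B_J)\le\tau+\frac{e^{-2\theta^2}}{e\theta}\le w+\sqrt{30\ln(2J)}+0.1\le w+6\sqrt{\ln(2J)}.\qquad\square$$

### C.3 Application to GNNs

Use the notation of Appendix B.1 with $\eta=\sqrt{\ln(2dJ)/\ln(2J)}$. Let $U_j=\{\pm\mathbf 1/s_j\}$, and add the vectors $\pm(SX)_{\cdot l}/(\eta r)$ to $U_1$. By (F2),
$$\mathcal G_j(U_j)\le\sqrt{2/\pi}+\sqrt{2\ln(2d)}/\eta\le2.4\sqrt{\ln(2J)}.$$
Each $B_j$ is convex, symmetric and closed under $\phi(f)=\alpha f+(1-\alpha)f_+$. By positive homogeneity and induction on $k$, every column of $H_k$ lies in $t_kB_{j(k)}$. Proposition 2 gives
$$\mathcal G_J(\mathcal H)\le8.4\,t_K\sqrt{\ln(2J)}.$$
Since $8.4\sqrt\pi<15$, inequalities (6) and (7) prove (2).

For (3), apply (F5) to the set of loss vectors. Subtracting the loss vector of the zero prediction leaves its TRC unchanged. By (F1), this TRC is at most $L\,\mathfrak R_{m,n}(\mathcal H)$. $\square$

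*Remark.* Suppose instead that the rows of $W_k$ have $\ell_1$ norm at most $\omega$, and that $\|b_k\|_1\le\beta$. Then column $l$ of $H_k$ lies in $t_{k,l}B_{j(k)}$, where $\sum_lt_{k,l}$ is bounded by the same recursion with $r$ replaced by $dr$. So (2) holds with $dM_X$ in place of $M_X$.

### C.4 Proof of Corollary 1

Assume $X\ne0$. Apply Proposition 2 in $\mathbb R^m$ with $J=1$, $\nu_1=\mathbf 1$ and $U_1=\{Xv/\|X\|_F:\|v\|_2\le1\}$. We may take $w=1$, since $\mathbb E\|X^\top g_1\|_2\le\|X\|_F$.

Let $a_1$ be the vector of Euclidean column norms of $W_1$, and let $a_k=|W_k|^\top a_{k-1}$. By induction, neuron $l$ of layer $k$ lies in $a_k(l)\|X\|_FB_1$. Also $\|a_k\|_2\le\omega_1\cdots\omega_k$. The Gaussian comparison used in (6) now gives the upper bound, with constant $\sqrt{\pi/2}\,(1+6\sqrt{\ln2})<8$.

For the lower bound, networks of width one realise $\pm(\prod_k\omega_k)(Xv)_+$ for every unit vector $v$. Since $Xv=(Xv)_+-(-Xv)_+$, the supremum is at least $\frac12(\prod_k\omega_k)\|X^\top\varepsilon\|_2$. The second moment of $\|X^\top\varepsilon\|_2$ is $\|X\|_F^2$, and its fourth moment is at most $3\|X\|_F^4$. By (F4) its mean is at least $\|X\|_F/\sqrt3$. $\square$

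## D Proof of Theorem 2: Expected TRC under the Planted Model

### D.1 A general lower bound

**Lemma 4.** *If $0,f\in V$, then $\mathfrak R_{m,n}(V)\ge\sqrt{Q/8}\;|\langle\mathbf 1,f\rangle|/n$.*

*Proof.* Let $\Sigma=\sum_i\sigma_i$. By symmetry, and then by conditioning on $\Sigma$,
$$\mathbb E\langle\sigma,f\rangle_+=\tfrac12\mathbb E|\langle\sigma,f\rangle|\ge\frac{|\langle\mathbf 1,f\rangle|}{2n}\,\mathbb E|\Sigma|.$$
Put $v=\mathbb E\Sigma^2=2/Q\ge1$. Then $\mathbb E\Sigma^4\le v+3v^2\le4v^2$, so (F4) gives $\mathbb E|\Sigma|\ge\sqrt v/2$. $\square$

Let $\phi$ be the ReLU, $S\ge0$ and $J=K$. For any column $x$ of $SX$, networks of width one realise
$$0,\qquad\omega^KS^{K-1}(\pm x)_+,\qquad\beta\sum_{k=0}^{K-1}\omega^kS^k\mathbf 1.\tag{10}$$
For $J<K$ only the powers of $S$ change. On a regular graph $S_{\rm nor}$ preserves averages, so Lemma 4 proves (4).

### D.2 Upper bound

Write $\widetilde A=A+\mathbb I$, $\delta_i=\sum_j\widetilde A_{ij}$ and $h_i=\sqrt{\delta_i/\Delta}$. Then $\mathbb E\delta_i=\Delta$, $\operatorname{Var}\delta_i\le\Delta$, $Sh=h$ and $\rho=1$. For a random vector put $\|f\|_*=(\mathbb E\|f\|_2^2/n)^{1/2}$. Both $|1-h_i|$ and $|h_i-h_i^2|$ are at most $|1-h_i^2|$, whose second moment is at most $1/\Delta$.

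**Signal.** We have $\mathbb E\widetilde Az=\frac{p-q}2(y^\top z)y+(1-p)z$. With $\odot$ denoting the entrywise product,
$$Sz-\frac{(p-q)y^\top z}{2\Delta}\,y=S\big((\mathbf 1-h)\odot z\big)+\Big(S(h\odot z)-\frac{\widetilde Az}\Delta\Big)+\frac{(\widetilde A-\mathbb E\widetilde A)z}\Delta+\frac{(1-p)z}\Delta .$$
Each of the four terms has $\|\cdot\|_*\le\Delta^{-1/2}$:

- For the first, use $\|S\|_2=1$.
- Entry $i$ of the second has absolute value at most $\delta_i|(\delta_i\Delta)^{-1/2}-\Delta^{-1}|=|h_i-h_i^2|$.
- Each entry of the third is centred with variance at most $1/\Delta$.
- For the fourth, use $\Delta\ge1$.

Therefore
$$\|Sz\|_*\le\gamma+4/\sqrt\Delta,\qquad\mathbb E\|Sz\|_1/n\ge\gamma-4/\sqrt\Delta.\tag{11}$$

**Noise.** We have
$$\mathbb E\,\delta_i^{-1}=\int_0^1\mathbb E\,t^{\delta_i-1}\,dt\le\int_0^1e^{-(1-t)(\Delta-1)}\,dt\le2/\Delta .$$
From $2/(\delta_i\delta_j)\le\delta_i^{-2}+\delta_j^{-2}$ we get $\mathbb E\|S\|_F^2\le\sum_i\mathbb E\,\delta_i^{-1}\le2n/\Delta$.

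Given the graph, the entries in row $i$ of $SE$ are $\mathcal N(0,\varsigma^2\|S_{i\cdot}\|_2^2)$. Standard Gaussians satisfy $\mathbb Ee^{\xi^2/4}=\sqrt2$, and hence $\mathbb E\max_{l\le d}\xi_l^2\le4\ln(2d)$. It follows that
$$\mathbb E\,\Xi\le\|\mu\|_\infty\big(\gamma+4/\sqrt\Delta\big)+\varsigma\sqrt{8\ln(2d)/\Delta}\le4\sqrt{\ln(3d)}\;\Theta .$$
Theorem 1 now gives the upper bound.

### D.3 Lower bound

Choose $l$ with $|\mu_l|=\|\mu\|_\infty$, and let $x=(SX)_{\cdot l}$ and $a=\mathbb E\|x\|_1/n$. The estimates above give $\|x\|_*\le4\Theta$. Jensen's inequality over the noise, (11) and $\|\mu\|_\infty\le\varsigma$ give
$$a\ge\gamma\|\mu\|_\infty-4\varsigma/\sqrt\Delta .$$

Let $\bar\delta_i=\delta_i^{-1}\sum_j\widetilde A_{ij}\delta_j$. By Jensen's inequality, $\|S_{i\cdot}\|_2^2\ge1/\bar\delta_i$. Given row $i$ of $A$, each $\delta_j$ with $j\ne i$ has mean at most $\Delta+1$. So $\mathbb E\bar\delta_i\le\Delta+2$, and $\mathbb E\|S_{i\cdot}\|_2\ge(\Delta+2)^{-1/2}$. Shifting a centred Gaussian cannot decrease its mean absolute value. Hence
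$$a\ge\varsigma\sqrt{2/\pi}\,(\Delta+2)^{-1/2}\ge\tfrac34\,\varsigma/\sqrt\Delta .$$
Together, the two bounds give $\Theta\le a+6\varsigma/\sqrt\Delta\le9a$.

Since $Sh=h$, we have $\|S^k\mathbf 1-\mathbf 1\|_*\le2\|\mathbf 1-h\|_*\le2/\sqrt\Delta$ for every $k$. By the symmetry of $S$ and Cauchy–Schwarz,
$$\frac1n\mathbb E\langle\mathbf 1,S^{K-1}|x|\rangle\ge a-\frac{8\Theta}{\sqrt\Delta}\ge\frac\Theta{18},\qquad\frac1n\mathbb E\langle\mathbf 1,S^k\mathbf 1\rangle\ge\frac12 .$$
Apply Lemma 4 to the networks (10), using $|x|=x_++(-x)_+$. This yields
$$\mathbb E\,\mathfrak R_{m,n}(\mathcal H)\ge\sqrt{Q/8}\,\max\Big\{\frac{\omega^K\Theta}{36},\frac{M_b}2\Big\}\ge\sqrt{Q/8}\;\frac M{38}\ge\frac{\sqrt Q\,M}{110}.\qquad\square$$

## E Proof of Theorem 3: TRC for Residual GNNs

**Upper bound.** Put $\Pi_{il}=h_iS_{il}/h_l$. As in Lemma 1, Cauchy–Schwarz gives $(Sf)_i^2\le\sum_l\Pi_{il}f_l^2$. Also $\sum_l\Pi_{il}h_l^2\le h_i^2$.

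Condition on the support $I$ of $\sigma$, which we may assume non-empty. Set $J=K$, $T=S$, $\nu_K=\mathbf 1_I$, and $\nu_{j-1}=\Pi^\top\nu_j$ for $1\le j\le K$. Then $\|Sf\|_{(j)}\le\|f\|_{(j-1)}$ and $\sum_i\nu_j(i)h_i^2\le\sum_{i\in I}h_i^2$. Hence $\|\mathbf 1\|_{(j)}\le t:=\chi\sqrt{|I|}$ for $0\le j\le K$.

Let $U_j$ consist of $\pm\mathbf 1/t$ and $\pm X_{\cdot l}/t$, and add $\pm(SX)_{\cdot l}/t$ to $U_1$. Each set has radius at most $1$ and at most $6d$ elements. So we may take $w=\sqrt{2\ln(6d)}\le2.4\sqrt{\ln(2d)}$. By induction every column of $H_k$ lies in $tB_k$, and Proposition 2 gives
$$\mathcal G_K(\mathcal H_{\rm res})\le8.4\,t\sqrt{\ln(2dK)}.$$
The claim follows from (6) and $\mathbb E\sqrt{|I|}\le\sqrt{2/Q}$.

**Lower bound.** Take as nodes a number of disjoint copies of $\{\pm1\}^{K\times d}$, and let $m=n/2$. The feature vector of a node is its first row. Let $S$ be the permutation matrix that shifts the $K$ rows cyclically within each copy, so that $S\mathbf 1=\mathbf 1$. The vectors $v_{kl}=S^kX_{\cdot l}$, for $0\le k<K$ and $l\le d$, are then $dK$ orthogonal sign vectors.

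Feed $\pm X_{\cdot l}$ into layer $K-k$ and pass it on with weight $1$. This realises $(\pm v_{kl})_+=(\mathbf 1\pm v_{kl})/2$. Therefore
$$\mathfrak R_{m,n}(\mathcal H_{\rm res})\ge\frac Q2\,\mathbb E\max_{k,l}|\langle\sigma,v_{kl}\rangle| .$$
As the number of copies grows, the central limit theorem shows that the variables $\sqrt{Q/2}\,\langle\sigma,v_{kl}\rangle$ converge jointly in law to independent standard Gaussians $\xi_{kl}$. Consequently
$$\liminf\frac{\mathfrak R_{m,n}(\mathcal H_{\rm res})}{\sqrt Q}\ge\frac1{\sqrt2}\,\mathbb E\max_{k,l}|\xi_{kl}| .$$
The right side is at least an absolute constant times $\sqrt{\ln(2dK)}$. Taking sufficiently many copies completes the proof. $\square$
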